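# Transformation-based density estimation with a bounded log copula density: exact Kullback–Leibler loss and near-optimal growth conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-stage estimator of Chang and Wu transforms $n$ observations by estimated marginal distribution functions and fits an exponential series with $M$ terms to the result. We study it for tensor-product bases, assuming that the log copula density is bounded and that the first stage has finite loss and is accurate at the resolution of the series. We show that the Kullback–Leibler loss is asymptotically equivalent, in probability, to the approximation error plus $M/(2n)$. This holds as $M\to\infty$ whenever $M\log M=o(n)$ for splines and cosines, and whenever $M^2=o(n)$ for polynomials. The classical conditions for the rate alone are $M^2=o(n)$ and $M^3=o(n)$, respectively. For compactly supported marginals with bounded log densities, the spline version therefore attains the minimax rate at every positive smoothness. The new conditions for splines and polynomials are optimal up to logarithmic factors, even when the marginals are known.

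*AMS subject classifications:* 62G07, 62G20, 62H12

*Keywords:* Multivariate density estimation; Copula; Exponential series estimator; Kullback–Leibler information criterion

## 1. Introduction

A multivariate density is the product of its marginal densities and a copula density, and it is often convenient to estimate these factors in turn. Chang and Wu [6], building on the univariate transformation method of Ruppert and Cline [17], proposed

$$
\hat f(x)=\hat c\big(\hat F_1(x_1),\dots,\hat F_d(x_d)\big)\prod_{j=1}^d\hat f_j(x_j). \tag{1}
$$

Here $\hat f_j$ is a marginal density estimate with distribution function $\hat F_j$, and $\hat c$ is the exponential series estimator (ESE) of Wu [22], fitted to the transformed sample. Their main theorem states that the Kullback–Leibler information criterion (KLIC) of $\hat f$ converges at the sum of the marginal and copula rates. Chen and van Leeuwen [7] have recently decomposed the KLIC of a related rank-based estimator.

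The theory of the ESE goes back to Barron and Sheu [2] and Stone [20]; see [4, 12, 21, 22] for multivariate developments. The standard argument keeps the fitted log density uniformly close to a bounded function. If the series space has dimension $M$ and satisfies $\|v\|_\infty\le A\|v\|_2$, this requires $A^2M=o(n)$. The condition becomes $M^2=o(n)$ for splines and trigonometric series, and $M^3=o(n)$ for polynomials. The rate-optimal $M$ is then admissible only if the log copula density has more than $d/2$, respectively $d$, derivatives. These restrictions are substantial already in moderate dimension.

For least squares, the analogous condition has been relaxed to $A^2\log n=o(n)$ [3, 8]. For likelihood estimation, nearly linear growth has been reached with histograms and piecewise polynomials [5, 18], where the fit separates over cells. We know of no corresponding KLIC result for the unconstrained ESE with smooth splines, cosines or global polynomials, even without a first stage. Rank-based wavelet estimators [1] concern squared error for the copula density alone.

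This paper gives such a result for (1), with both stages computed from the same sample. We use tensor-product bases and assume throughout that the copula density is bounded above and away from zero.

First, we determine the loss to first order. Suppose the first stage has finite KLIC and each $\hat F_j-F_j$ is small compared with the resolution of the series. Then the KLIC is asymptotically the approximation error plus $M/(2n)$, provided $M\to\infty$ with $M\log M=o(n)$ for splines and cosines, or with $M^2=o(n)$ for polynomials. No smoothness is needed.

Second, when the log copula density has some positive smoothness, we obtain the additive rate of [6] under these growth conditions. For a root-$n$ consistent first stage, an undersmoothed series and $d\ge3$, we also obtain the leading constants.

Third, we show that the conditions for splines and polynomials cannot be improved by more than logarithmic factors. Beyond them, even with known marginals, the spline estimator fails to exist, and the polynomial estimator either fails to exist or has a loss larger than any power of $n$.

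The proof never bounds the fitted log density. It compares the likelihood before and after a shift by the linearized estimation error, and only this linear object has to be uniformly small.

Section 2 defines the estimator and Section 3 gives its large sample properties. Section 4 considers the choice of basis and of the number of terms, and Section 5 concludes. All proofs are in the Appendix.

## 2. Estimator

Let $X_t=(X_{1t},\dots,X_{dt})$, $t=1,\dots,n$, be iid with density $f$ on $\mathbb R^d$, where $d\ge2$ is fixed. Let $f_j$ and $F_j$ be the marginal densities and distribution functions. Let $c$ be the copula density and put $\ell=\log c$. The KLIC is $D(f\|g)=\int f\log(f/g)$.

The first stage produces densities $\hat f_j$, which may depend on the whole sample in any way. Write $\hat F(x)=(\hat F_1(x_1),\dots,\hat F_d(x_d))$ and $\hat U_t=\hat F(X_t)$.

The second stage uses $V=V_1\otimes\dots\otimes V_d$, of dimension $M\asymp\prod_jm_j$. The spaces $V_j$ of functions on $[0,1]$ are all of one of three types.

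- **Splines** of a fixed order $q\ge2$, with simple knots and $m_j$ equal intervals. Put $\Lambda_j=m_j$.
- **Cosines** $\cos(\pi ku)$, $0\le k\le m_j$, and their linear combinations. Put $\Lambda_j=m_j$.
- **Polynomials** of degree at most $m_j\ge1$. Put $\Lambda_j=m_j^2$.

The number $1/\Lambda_j$ is the finest scale resolved by $V_j$. The ESE is $\hat c=e^{\hat v}$, where $\hat v$ maximizes

$$
\frac1n\sum_{t=1}^nv(\hat U_t)-\int_{[0,1]^d}e^v
$$

over $V$. When it exists, it is unique and is characterized by

$$
\int v\,\hat c=\frac1n\sum_{t=1}^nv(\hat U_t)\qquad\text{for all }v\in V. \tag{2}
$$

Since $V$ contains the constants, $\hat c$ is a density. The joint estimator is (1).

For $v\in V$ with $\int e^v=1$, let $f_v=e^{v\circ\hat F}\prod_j\hat f_j$. The approximation error given the first stage is

$$
B=\inf_vD(f\|f_v).
$$

We also write

$$
D_j=D(f_j\|\hat f_j),\qquad \bar D=\sum_jD_j,\qquad \delta_j=\|\hat F_j-F_j\|_\infty,\qquad \eta=\max_j\Lambda_j\delta_j.
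$$

## 3. Large sample properties

**Assumption 1.** There are constants with $0<c_-\le c\le c_+<\infty$.

**Assumption 2.** $M\to\infty$. For splines and cosines, $M\log M=o(n)$. For polynomials, $M^2=o(n)$.

**Assumption 3.** $\eta=o_p(1)$, and $\bar D<\infty$ with probability tending to one.

If all $m_j$ are equal, Assumption 2 gives $\Lambda_j^2=o(n)$. The condition on $\eta$ then holds whenever the $\hat F_j$ are root-$n$ consistent.

With equal $m_j$, any first stage of finite KLIC can also be made to satisfy Assumption 3 without increasing its loss. Choose $\lambda_n\to\infty$ with $\lambda_n\Lambda_j/\sqrt n\to0$. Replace $\hat f_j$ by the minimizer of $D(g\|\hat f_j)$ among densities $g$ whose distribution function is within $\lambda_n/\sqrt n$ of the empirical one. This set is convex and closed in total variation, and it contains $f_j$ with probability tending to one. On that event the minimizer exists and has no larger KLIC from $f_j$, by Csiszár [9, Theorems 2.1 and 2.2]. A constraint of this kind was used for kernel estimators in [11].

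**Theorem 1.** *(a) Under Assumptions 1–3, the ESE exists with probability tending to one, and*

$$
D(f\|\hat f)=\{1+o_p(1)\}\Big(B+\frac M{2n}\Big).
$$

*(b) Let $d\ge1$ and let $c$ be any density on $[0,1]^d$ satisfying Assumption 1. Under Assumption 2, the ordinary ESE fitted to an iid sample from $c$ exists with probability tending to one, and*

$$
D(c\|\hat c)=\{1+o_p(1)\}\Big(\inf_{v\in V:\int e^v=1}D(c\|e^v)+\frac M{2n}\Big).
$$

The next result relates $B$ to the marginal losses. It is deterministic.

**Proposition 1.** *Let Assumption 1 hold. There is $\eta_0>0$ with the following property. Suppose that $\eta\le\eta_0$ and $\bar D<\infty$. For $v\in V$ with $\|v\|_\infty\le L$, put*

$$
\tau=\|v-\ell\|_2+\sum_j\delta_j\|\partial_jv\|_2,\qquad \zeta^2=\sum_j\delta_j^2m_j^2\log(2m_j).
$$

*Then for every $\varepsilon>0$,*

$$
(1-\varepsilon)\bar D-C_\varepsilon(\tau^2+\zeta^2)\ \le\ B\ \le\ (1+\varepsilon)\bar D+C_\varepsilon\tau^2,
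$$

*where $C_\varepsilon$ depends only on $\varepsilon,L,d,q,c_\pm$.*

We say that a function on a cube has *smoothness* $r>0$ if it belongs to the Sobolev space $W_2^r$ or to the Hölder space $C^r$. When splines are used we require $q\ge r$. When cosines are used, the smoothness is required of the even 2-periodic extension.

**Assumption 4.** The function $\ell$ has smoothness $r>0$, and $m_1=\dots=m_d=m$.

**Theorem 2.** *Let Assumptions 1–4 hold.*

*(a) We have*

$$
D(f\|\hat f)=O_p\Big(\sum_jD(f_j\|\hat f_j)+m^{-2r}+\frac{m^d}n\Big).
$$

*(b) If $\max_j\delta_j=O_p(n^{-1/2})$, then for every $\varepsilon>0$ there is $C_\varepsilon$ such that, with probability tending to one,*

$$
D(f\|\hat f)\le(1+\varepsilon)\Big\{\sum_jD(f_j\|\hat f_j)+\frac M{2n}\Big\}+C_\varepsilon m^{-2r}.
$$

*(c) If, in addition, $d\ge3$ and $m^{-2r}=o(M/n)$, then*

$$
D(f\|\hat f)=\{1+o_p(1)\}\Big\{\sum_jD(f_j\|\hat f_j)+\frac M{2n}\Big\}.
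$$

Part (a) is the additive rate of [6] under the growth conditions of Assumption 2. No condition is placed on the support, tails or smoothness of the marginals. They enter only through Assumption 3 and their own losses.

## 4. Model specification

The last two terms in Theorem 2(a) are balanced by $m\asymp n^{1/(2r+d)}$. The table shows when this choice is admissible.

| Basis | Classical condition | Smoothness needed | Assumption 2 | Smoothness needed |
|---|---|---|---|---|
| Splines, cosines | $M^2=o(n)$ | $r>d/2$ | $M\log M=o(n)$ | $r>0$ |
| Polynomials | $M^3=o(n)$ | $r>d$ | $M^2=o(n)$ | $r>d/2$ |

If the first stage is itself a spline ESE, Assumption 3 holds automatically.

**Corollary 1.** *Let Assumptions 1 and 4 hold, with $m\asymp n^{1/(2r+d)}$, and with $r>d/2$ if the second stage uses polynomials. Suppose that each $f_j$ is supported on $[0,1]$, where $\log f_j$ is bounded and has smoothness $\alpha_j>0$. Let $\hat f_j$ be the ordinary spline ESE with $l_j\asymp n^{1/(2\alpha_j+1)}$ intervals. Then*

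$$
D(f\|\hat f)=O_p\Big(n^{-2r/(2r+d)}+\sum_jn^{-2\alpha_j/(2\alpha_j+1)}\Big).
$$

This is the minimax rate over the corresponding smoothness balls. The marginal terms follow from the univariate lower bounds [23] by taking $c\equiv1$. The copula term follows from the usual construction with many bumps, with uniform marginals and bumps that integrate to zero in each coordinate.

The remaining restriction on polynomials is not an artifact of the proof.

**Theorem 3.** *Let Assumption 1 hold and let $m_1=\dots=m_d=m$. Suppose that $C_n^{-1}f_j\le\hat f_j\le C_nf_j$ for all $j$, with $C_n=O_p(1)$. This includes the case $\hat f_j=f_j$.*

*(a) For splines, if $M\log M/n\to\infty$, then with probability tending to one the ESE does not exist.*

*(b) For polynomials, if $M^2/\{n(\log n)^{2d}\}\to\infty$, then for every $A>0$, with probability tending to one, either the ESE does not exist or $D(f\|\hat f)>n^A$.*

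Thus, with $m\asymp n^{1/(2r+d)}$ and known marginals, the polynomial estimator attains the optimal rate when $r>d/2$ and breaks down when $r<d/2$. Polynomials resolve very small regions near the corners of the cube, and the likelihood then concentrates mass around individual observations there. A related instability of polynomial approximation from equispaced data is described in [16].

## 5. Conclusion

For a bounded log copula density and a sufficiently accurate first stage, the loss of the transformation-based ESE is asymptotically its approximation error plus $M/(2n)$. For splines and polynomials this holds, up to logarithmic factors, throughout the range of $M$ in which the estimator is usable. Splines are preferable to polynomials when the dimension is large relative to the smoothness.

We have not treated unbounded copula densities or a data-driven choice of $M$. We also leave open the polynomial case $r=d/2$, the need for the logarithm with cosines, and conditions for the equality in Theorem 2(c) when $d=2$.

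## Appendix. Proofs

Unless stated otherwise, $C$ denotes a constant depending only on $d,q,c_\pm$, and integrals are over $[0,1]^d$. A box is a product of intervals. Put $\psi(x)=e^x-1-x$.

### A.1. The transformed problem

Let $U_t=(F_1(X_{1t}),\dots,F_d(X_{dt}))$, with law $P$ and empirical measure $P_n$. Put $T_j=\hat F_j\circ F_j^{-1}$, and let $T$ apply $T_j$ to coordinate $j$. Each $T_j$ is nondecreasing, $|T_j(u)-u|\le\delta_j$, and $\hat U_t=T(U_t)$ almost surely. Holding $T$ fixed, let $\hat P$ and $\hat P_n$ be the images of $P$ and $P_n$ under $T$.

Suppose $\bar D<\infty$. Then $T_j$ carries the uniform law to a density $s_j$ with distribution function $S_j$. We have $S_j(T_j(u))=u$ and $|S_j(w)-w|\le\delta_j$. The measure $\hat P$ has density

$$
p=(c\circ S)\,s,\qquad s(w)=\prod_js_j(w_j),
$$

where $S$ acts coordinatewise. The map $\hat F$ is one-to-one on a set carrying $\prod_j\hat f_j$, and hence $f$, so it preserves the KLIC. Therefore

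$$
D_j=\int s_j\log s_j,\qquad D(f\|f_v)=D(p\|e^v),\qquad \int p\log p=\bar D+\int c\ell. \tag{3}
$$

For any $v\in V$, put $a_v=v-\log p$ and

$$
K(v)=\int(e^v-p-p\,a_v).
$$

The integrand equals $p\,\psi(a_v)$ where $p>0$, and $e^v$ where $p=0$. If $\int e^v=1$, then $K(v)=D(p\|e^v)$. Minimizing $K$ over an additive constant normalizes $e^v$, so $B=\inf_VK$.

The following deterministic lemma replaces the usual uniform bound on $\hat v$.

**Lemma 1.** *Let $\int p\log p<\infty$, and let $\int|v|p>0$ for all nonzero $v\in V$. Suppose that*

$$
\hat P_nv=\int v(1+\xi+\rho)p\qquad(v\in V),
$$

*where $\xi\in V$ and $\rho$ is measurable. Put $\Xi=\int\xi^2p$. There are absolute constants $\varepsilon_0$ and $C$ such that, if*

$$
\|\xi\|_\infty\le\varepsilon,\qquad\|\rho\|_\infty\le\varepsilon,\qquad\int\rho^2p\le\varepsilon^2\Xi,\qquad0<\varepsilon\le\varepsilon_0,
$$

*then $\hat v$ exists and $|K(\hat v)-B-\Xi/2|\le C\varepsilon(B+\Xi)$.*

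*Proof.* We have $|x|+|e^x-1|\le C\{\psi(x)^{1/2}+\psi(x)\}$ for all $x$. Hence, for any function $y$ with $|y|\le\varepsilon$,

$$
\int|y|\,\{p|a_v|+|e^v-p|\}\le C\Big\{\varepsilon K(v)+\varepsilon^{-1}\int y^2p\Big\}. \tag{4}
$$

Up to a constant, the negative of the ESE objective is

$$
J(v)=K(v)-\int(\xi+\rho)p\,a_v.
$$

Since $\psi(x)\ge|x|-1$, we have $K(v)\ge\int|v|p-\int p|\log p|-1$. By (4), $J$ is coercive for small $\varepsilon_0$. It is strictly convex, so $\hat v$ exists.

Write $\mathcal E(v)$ for any quantity bounded in absolute value by $C\varepsilon\{K(v)+\Xi\}$. Applying (4) with $y=\xi^2$ and $y=\rho$ gives

$$
\int e^v\xi^2=\Xi+\mathcal E(v),\qquad\int\rho\,p\,a_v=\mathcal E(v).
$$

Also $|\int\rho\xi p|\le\varepsilon\Xi$. Consequently

$$
K(v+\xi)=K(v)+\int(e^v-p)\xi+\int e^v\psi(\xi)=K(v)+\int(e^v-p)\xi+\frac\Xi2+\mathcal E(v). \tag{5}
$$

Subtracting $\int(\xi+\rho)p(a_v+\xi)$, we find

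$$
J(v+\xi)=K(v)+\int\xi\,(e^v-p-p\,a_v)-\frac\Xi2+\mathcal E(v)=K(v)-\frac\Xi2+\mathcal E(v).
$$

The last step holds because $e^v-p-p\,a_v$ is nonnegative and integrates to $K(v)$.

Since $\xi\in V$, the function $\tilde v=\hat v-\xi$ minimizes $v\mapsto J(v+\xi)$ over $V$. Comparison with a minimizer of $K$ yields

$$
B\le K(\tilde v)\le B+C\varepsilon(B+\Xi). \tag{6}
$$

Equation (2) with $v=\xi$ gives $\int(e^{\hat v}-p)\xi=\Xi+\int\rho\xi p$. Therefore

$$
\int(e^{\tilde v}-p)\xi=\Xi+\int\rho\xi p-\int e^{\tilde v}(e^\xi-1)\xi=\mathcal E(\tilde v).
$$

Insert this and (6) into (5) with $v=\tilde v$. ∎

### A.2. Local norms

Let $\chi(\theta)=\theta$ for splines and cosines, and $\chi(\theta)=(1-\cos\pi\theta)/2$ for polynomials. In the angular coordinates $\theta_j=\chi^{-1}(w_j)$, polynomials become cosine polynomials of the same degree.

Partition $[0,1]$ into intervals $I_{j,k}$ with endpoints $\chi((k-1)/m_j)$ and $\chi(k/m_j)$, for $1\le k\le m_j$. Then $|I_{j,k}|\ge1/\Lambda_j$. For polynomials,

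$$
|I_{j,k}|\asymp\min(k,m_j+1-k)/m_j^2.
$$

Define the cells $Q_a=\prod_jI_{j,a_j}$, their volumes $\mu_a=|Q_a|$, and $\mu_*=\min_a\mu_a$. Assumption 2 implies

$$
\sum_a\exp\big(-\varepsilon n\sqrt{\mu_a\mu_*}\big)\to0\qquad\text{for every }\varepsilon>0. \tag{7}
$$

For equal cells, the sum is at most $CM\exp\{-\varepsilon n/(CM)\}$. For polynomials it is at most $2^d\sum_{a\in\mathbb N^d}\exp\{-\varepsilon n(\prod_ja_j)^{1/2}/(CM^2)\}$, and dominated convergence applies. In particular, $n\mu_*\to\infty$.

For a function $h$ that is smooth on $Q_a$, let $z$ be the lower corner of $Q_a$ and define the Hardy–Krause norm

$$
\|h\|_a=\sum_{A\subseteq\{1,\dots,d\}}\int|\partial_Ah(w_A,z_{A^c})|\,dw_A.
$$

Here $\partial_A=\prod_{j\in A}\partial_j$, the integral is over the corresponding face of $Q_a$, and the term for $A=\emptyset$ is $|h(z)|$. This norm is unchanged by passing to angular coordinates.

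By the fundamental theorem of calculus, $h1_{Q_a}$ is a signed mixture, of total mass $\|h\|_a$, of indicators of boxes anchored at the upper corner of $Q_a$. Hence $\|h\|_a$ bounds both $\sup_{Q_a}|h|$ and the variation of $h$ along any axis-parallel segment in $Q_a$. Since a product of indicators of boxes is again such an indicator, every finite signed measure $\sigma$ satisfies

$$
\Big|\int_{Q_a}hh'\,d\sigma\Big|\le\|h\|_a\|h'\|_a\sup_{R\subseteq Q_a}|\sigma(R)|, \tag{8}
$$

where $R$ ranges over boxes. With $h'=1$ this is the Koksma–Hlawka inequality [15].

We also need a description of how $T$ moves boxes. It follows by changing one endpoint at a time.

> **(T)** For a box $R\subseteq Q_a$, the function $1_{T^{-1}R}-1_R$ is a signed sum of at most $2d$ indicators of boxes. Each lies in $Q_a$ enlarged by $\delta_k$ in every direction $k$, and each has, for some $j$, a $j$th side of length at most $\delta_j$.

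For $\eta\le1$, it follows that

$$
|\hat P(R)-P(R)|\le C\mu_a\sum_j\frac{\delta_j}{|I_{j,a_j}|}\le C\eta\mu_a,\qquad\hat P(Q_a)\le C\mu_a. \tag{9}
$$

The next lemma uses localized kernels and duality in the manner of the theory of positive quadrature [14].

**Lemma 2.** *There is $\eta_0>0$ such that the following hold when $\eta\le\eta_0$ and $\bar D<\infty$. They also hold with $c$ in place of $p$.*

*(i) Every nonzero $v\in V$ satisfies $\int|v|p>0$. Moreover,*

$$
\max_a\|v\|_a\le C\|v\|_\infty,\qquad\sum_a\mu_a\|v\|_a^2\le C\int v^2p.
$$

*(ii) Let $\mathcal L$ be a linear functional on $V$ with $|\mathcal Lv|\le\sum_a\mu_ay_a\|v\|_a$, where $y_a\ge0$. Then $\mathcal Lv=\int v\rho p$ for a function $\rho$ with*

$$
\|\rho\|_\infty\le C\max_ay_a,\qquad\int\rho^2p\le C\sum_a\mu_ay_a^2.
$$

*Proof.* Let $\kappa$ be the matrix with entries $\kappa_{ab}=\prod_j(1+|a_j-b_j|)^{-4}$. Its row sums are bounded, and $\kappa^2\le C\kappa$ entrywise. Since $\mu_a/\mu_b\le C\prod_j(1+|a_j-b_j|)$, we also have $\sum_a\kappa_{ab}\mu_a/\mu_b\le C$.

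Fix $v\in V$. Put $x_a=\|v\|_a$ and $N_a=\mu_a^{-1}\int_{Q_a}|v|p$. We claim that, entrywise,

$$
x\le C\kappa N. \tag{10}
$$

Let $A_a$ be the average of $|v|$ over $Q_a$ with respect to $d\theta$. We first show that $x\le C\kappa A$. For splines, $x_a\le CA_a$ by scaling and the equivalence of norms on polynomials of fixed degree.

For the other two bases, take a smooth even function $\gamma$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Put $L_m(t)=\frac12\sum_{k\in\mathbb Z}\gamma(k/m)e^{i\pi kt}$. Poisson summation gives

$$
|L_m(t)|+m^{-1}|L_m'(t)|\le Cm\{1+m\operatorname{dist}(t,2\mathbb Z)\}^{-4}.
$$

The kernel $L_m(\theta-t)+L_m(\theta+t)$ reproduces cosine polynomials of degree $m$ on $[0,1]$. For $\theta,t\in[0,1]$, both $\theta-t$ and $\theta+t$ are at distance at least $|\theta-t|$ from $2\mathbb Z$. Taking $\|\cdot\|_a$ under the integral in the tensor-product reproducing formula gives $x\le C\kappa A$.

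Next, for every $\varepsilon>0$,

$$
A_a\le C_\varepsilon\mu_a^{-1}\int_{Q_a}|v|\,dw+\varepsilon x_a.
$$

This is trivial when $\chi$ is the identity. For polynomials, the Jacobian $\prod_j\chi'(\theta_j)$ is at least $1/C_\varepsilon$ times its cell average, outside a part of the cell of relative angular measure $\varepsilon$.

Finally, integration by parts gives $|\int_Ih(s_j-1)|\le\delta_j(2\sup_I|h|+\operatorname{Var}_Ih)$ on any interval $I$, where $\operatorname{Var}$ denotes total variation. Use this in the expansion $s-1=\sum_j(s_j-1)\prod_{k<j}s_k$, together with $\int_Is_k\le|I|+2\delta_k$. We obtain

$$
\Big|\int_{Q_a}|v|(s-1)\Big|\le C\eta\mu_ax_a.
$$

Since $p\ge c_-s$, these bounds combine to give

$$
x\le C_\varepsilon\kappa N+(C\varepsilon+C_\varepsilon\eta)\kappa x.
$$

Multiply by $\kappa$ and use $\kappa^2\le C\kappa$. Choosing first $\varepsilon$ and then $\eta_0$ small gives $\kappa x\le C\kappa N$, and (10) follows.

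By (9), $N_b\le C\|v\|_\infty$ and $\mu_bN_b^2\le C\int_{Q_b}v^2p$. Also (10) and the Cauchy–Schwarz inequality give $x_a^2\le C\sum_b\kappa_{ab}N_b^2$. Part (i) follows.

For (ii), (10) gives $|\mathcal Lv|\le\int|v|\bar\rho p$, where

$$
\bar\rho=C\sum_a\kappa_{ab}\frac{\mu_a}{\mu_b}y_a\quad\text{on }Q_b.
$$

The Hahn–Banach theorem in $L^1(\bar\rho p)$ provides a representing function with $|\rho|\le\bar\rho$. The uniform bound is immediate. For the other bound, use $\bar\rho^2\le C\sum_a\kappa_{ab}(\mu_a/\mu_b)y_a^2$ on $Q_b$, together with (9).

The statements for $c$ are the case in which $T$ is the identity. ∎

### A.3. Proof of Theorem 1

*Step 1: the linearized error.* Define $\xi\in V$ by

$$
\int v\xi c=(P_n-P)v\qquad(v\in V).
$$

Let $k(w,u)$ be the reproducing kernel of $V$ in $L^2(c)$, so that $\xi(w)=(P_n-P)k(w,\cdot)$. By Lemma 2(i), for $w\in Q_a$,

$$
\int k(w,u)^2c(u)\,du=k(w,w)\le\frac C{\mu_a},\qquad|k(w,u)|\le\frac C{\sqrt{\mu_a\mu_*}}.
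$$

For $0<\varepsilon\le1$, Bernstein's exponential inequality gives

$$
\Pr\{|\xi(w)|>\varepsilon\}\le2\exp\big(-\varepsilon^2n\sqrt{\mu_a\mu_*}/C\big).
$$

Every $v\in V$ satisfies $\|\partial v/\partial\theta_j\|_\infty\le Cm_j\|v\|_\infty$, by the Bernstein inequality for trigonometric polynomials or the Markov inequality on knot intervals. Hence there is a grid, with at most $C$ points in each cell, on which $\max|v|\ge\|v\|_\infty/2$ for all $v\in V$. A union bound and (7) show that

$$
\|\xi\|_\infty=o_p(1). \tag{11}
$$

Choose an orthonormal basis of $V$ in $L^2(c)$ that includes the constant. Let $Z_t$ collect the other $M-1$ basis functions evaluated at $U_t$. The $Z_t$ are iid and centered, have identity covariance, and satisfy $|Z_t|^2\le C/\mu_*$. The variable $n\int\xi^2c=n^{-1}|\sum_tZ_t|^2$ has mean $M-1$ and variance at most

$$
2M+E|Z_1|^4/n\le2M+CM/(n\mu_*).
$$

Thus

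$$
\int\xi^2c=\{1+o_p(1)\}M/n. \tag{12}
$$

No use has been made of the uniformity of the marginals of $c$. Lemma 1, with $p=c$ and $\rho=0$, now proves part (b).

*Step 2: the effect of the estimated transformation.* Put

$$
\sigma=(\hat P_n-\hat P)-(P_n-P),\qquad\omega_a=\sup_{R\subseteq Q_a}|\sigma(R)|.
$$

We show that

$$
\max_a\frac{\omega_a}{\mu_a}=o_p(1),\qquad\sum_a\frac{\omega_a^2}{\mu_a}=o_p(M/n). \tag{13}
$$

For a fixed box $E$, let $\Gamma(E)=\sup_{R\subseteq E}|(P_n-P)(R)|$ and $N_E=nP_n(E)$. Kiefer's inequality [13] states that, for any law on $\mathbb R^d$, the uniform error of the empirical distribution function of $N$ observations exceeds $x/\sqrt N$ with probability at most $C_de^{-x^2}$. Apply it conditionally on $N_E$, and use inclusion–exclusion for boxes. This gives

$$
n\Gamma(E)\le|N_E-nP(E)|+\sqrt{N_E}\,Y,\qquad\Pr(Y>x\mid N_E)\le Ce^{-x^2/C}. \tag{14}
$$

In particular, the fourth moment of $n\Gamma(E)$ is at most $C[\{nP(E)\}^2+nP(E)]$.

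Choose a deterministic sequence $\eta_n\to0$ with $\Pr(\eta\le\eta_n)\to1$ and $n\eta_n\mu_*\ge1$. Let $Q_a^+$ be $Q_a$ with each side extended at both ends by $\eta_n$ times its length, and intersected with the unit cube.

On the event $\eta\le\eta_n$, (T) gives $\omega_a\le2d\,\Gamma(Q_a^+)$. We have $P(Q_a^+)\le C\mu_a$. By (14) and Bernstein's inequality for the binomial count,

$$
\Pr\{\Gamma(Q_a^+)>\varepsilon\mu_a\}\le C\exp(-\varepsilon^2n\mu_a/C)\qquad(0<\varepsilon\le1).
$$

With (7), this proves the first assertion in (13).

For the second, cover $Q_a^+$ in each direction $j$ by $O(1/\eta_n)$ overlapping slabs of width $2\eta_n|I_{j,a_j}|$. Choose them so that every box in (T) lies in one slab. The slabs are deterministic, and each has probability at most $C\eta_n\mu_a$.

Let $\Gamma_a$ be the largest value of $\Gamma$ over these slabs. Then $\omega_a\le2d\,\Gamma_a$ on the event $\eta\le\eta_n$. Summing fourth moments gives

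$$
E\Gamma_a^4\le C\eta_n^{-1}(\eta_n\mu_a/n)^2,\qquad\text{so}\qquad E\Gamma_a^2\le C\eta_n^{1/2}\mu_a/n.
$$

There are at most $CM$ cells, and (13) follows. These bounds hold for all admissible $T$ simultaneously, so the dependence of $T$ on the sample is immaterial.

*Step 3: conclusion.* Consider the linear functional

$$
\mathcal Lv=\hat P_nv-\int v(1+\xi)p=\int v\,d\sigma+\int v\xi(c-p).
$$

By (8) and (9), it satisfies the hypothesis of Lemma 2(ii) with

$$
y_a=\omega_a/\mu_a+C\eta\|\xi\|_a.
$$

Lemma 2(i) and (11)–(13) give $\max_ay_a=o_p(1)$ and $\sum_a\mu_ay_a^2=o_p(M/n)$. Hence $\mathcal Lv=\int v\rho p$, where

$$
\|\rho\|_\infty=o_p(1),\qquad\int\rho^2p=o_p(M/n).
$$

Similarly,

$$
\Big|\int\xi^2(p-c)\Big|\le C\eta\sum_a\mu_a\|\xi\|_a^2\le C\eta\int\xi^2c,
$$

so $\Xi=\{1+o_p(1)\}M/n$. Lemma 1 therefore applies with $\varepsilon=o_p(1)$. By (3), $K(\hat v)=D(f\|\hat f)$, which proves part (a). ∎

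### A.4. Proof of Proposition 1

Constants may now depend on $L$. Let $T^{(j)}$ apply $T_1,\dots,T_j$ to the first $j$ coordinates and leave the others fixed. We first show that

$$
\|v\circ T^{(j)}-\ell\|_2\le C\tau\qquad(0\le j\le d). \tag{15}
$$

Let $\Delta_kh=h\circ T_k-h$, acting in coordinate $k$. In one variable,

$$
|\Delta_kh(u)|^2\le\delta_k\int_{|t-u|\le\delta_k}h'(t)^2\,dt,
$$

so $\|\Delta_kh\|_2\le\sqrt2\,\delta_k\|\partial_kh\|_2$.

The difference $v\circ T^{(j)}-v$ is the sum of $(\prod_{k\in A}\Delta_k)v$ over nonempty $A\subseteq\{1,\dots,j\}$. Each term has norm at most $C(\prod_{k\in A}\delta_k)\|\partial_Av\|_2$. Functions $h\in V_k$ satisfy the inverse inequality $\|h'\|_2\le C\Lambda_k\|h\|_2$ [10, 19]. Since $\Lambda_k\delta_k\le1$, this removes all but one derivative, and (15) follows.

By (3) and a change of variables,

$$
K(v)=\bar D+\int c\,\psi(v\circ T-\ell)+\int(1-s)e^v.
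$$

The middle term lies between $0$ and $C\tau^2$, by (15) and the boundedness of $v$ and $\ell$.

For the last term, expand $1-s=\sum_j(1-s_j)\prod_{k<j}s_k$ and change variables in the first $j-1$ coordinates. Because $c$ has uniform marginals, $\int\{1-s_j(u_j)\}c(u)\,du=0$. Therefore

$$
\int(1-s)e^v=\sum_j\int\{1-s_j(u_j)\}h_j(u)\,du,\qquad h_j=e^{v\circ T^{(j-1)}}-c.
$$

Here $\|h_j\|_\infty\le C$ and $\|h_j\|_2\le C\tau$. Young's inequality states that

$$
(t-1)z\le(t\log t-t+1)+\psi(z)\qquad(t\ge0,\ z\in\mathbb R). \tag{16}
$$

Taking $t=s_j$ and $z=\pm h_j/\varepsilon$, we obtain

$$
|K(v)-\bar D|\le\varepsilon\bar D+C_\varepsilon\tau^2. \tag{17}
$$

This proves the upper bound, since $B\le K(v)$.

For the lower bound, apply Lemma 2(ii), with weight $c$, to the functional $h\mapsto\int h(p-c)$. By (8) and (9), we may take $y_a=C\sum_j\delta_j/|I_{j,a_j}|$. Thus $\int h(p-c)=\int h\rho c$ for all $h\in V$, where $\|\rho\|_\infty\le C\eta\le1/2$ and

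$$
\int\rho^2c\le C\sum_j\delta_j^2\sum_k|I_{j,k}|^{-1}\le C\zeta^2.
$$

By (3), every $h\in V$ satisfies

$$
K(h)=\bar D-\int\rho c\ell+\int c\,\{\psi(h-\ell)-\rho(h-\ell)\}.
$$

By (16) with $t=1+\rho$, the last integral is at least $-\int\rho^2c$. For $h=v$ it is at most $C(\tau^2+\zeta^2)$. Hence $B\ge K(v)-C(\tau^2+\zeta^2)$, and (17) completes the proof. ∎

### A.5. Proofs of Theorem 2 and Corollary 1

We use a standard approximation result [10, 19]. If $\ell$ is bounded and has smoothness $r$, there are $v_m\in V$ with

$$
\|v_m\|_\infty\le C,\qquad\|v_m-\ell\|_2\le Cm^{-r},\qquad\|\nabla v_m\|_2\le Cm^{\max(1-r,0)}, \tag{18}
$$

where $C$ now depends also on $r$ and the norm of $\ell$. For splines, take a local quasi-interpolant. For cosines, multiply the Fourier coefficients by $\prod_j\gamma(2k_j/m)$; the last two bounds then follow from Parseval's identity. For polynomials, extend $\ell$ to a bounded function of the same smoothness with compact support in $(-1,2)^d$, substitute $w_j=\frac12-\frac32\cos\pi\theta_j$, and use the cosine result.

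*Proof of Theorem 2.* Let $\delta=\max_j\delta_j$. With probability tending to one, $\eta\le\eta_0$ and $m\delta\le1$. For $v=v_m$, (18) then gives

$$
\tau^2\le C(m^{-2r}+\delta^2).
$$

Pinsker's inequality gives $\delta^2\le\bar D/2$. Theorem 1 and Proposition 1 now prove (a). In (b), $\delta^2=O_p(1/n)=o_p(M/n)$, and the same two results apply.

In (c), we have $\tau^2=o_p(M/n)$ and $\zeta^2=O_p(m^2\log m/n)=o_p(M/n)$. As $\varepsilon$ is arbitrary, Proposition 1 gives $B=\bar D+o_p(\bar D+M/n)$, and Theorem 1 applies again. ∎

*Proof of Corollary 1.* Theorem 1(b) with $d=1$, together with (18), gives

$$
D_j=O_p(l_j^{-2\alpha_j}+l_j/n)=O_p(l_j/n).
$$

Assumption 2 holds for the stated $m$. By Theorem 2(a), it remains to show that $\delta_j=O_p(n^{-1/2})$. Stone [20] obtained results of this kind under his stronger growth condition.

Fix $x\in[0,1]$. A partial sum of the B-splines is a nonincreasing spline $h_x$, with values in $[0,1]$, that agrees with $1_{[0,x]}$ outside a union $J$ of at most $q$ knot intervals. By the moment equations and integration by parts, $|\int h_x(\hat f_j-f_j)|$ is at most the uniform error of the empirical distribution function. That error is $O_p(n^{-1/2})$.

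Since $l_j\log l_j=o(n)$, with probability tending to one every knot interval has empirical mass at most $C/l_j$. The moment equation for the sum of the B-splines meeting $J$ then gives $\int_J\hat f_j\le C/l_j$. The squared Hellinger distance is at most the KLIC, so the Cauchy–Schwarz inequality yields

$$
\int_J|\hat f_j-f_j|\le D_j^{1/2}\Big\{\Big(\int_J\hat f_j\Big)^{1/2}+\Big(\int_Jf_j\Big)^{1/2}\Big\}\le C(D_j/l_j)^{1/2}=O_p(n^{-1/2}).
$$

Both bounds are uniform in $x$. ∎

### A.6. Proof of Theorem 3

Fix $\varepsilon>0$, and choose $C_0$ with $\Pr(C_n\le C_0)\ge1-\varepsilon$ for all large $n$. On this event each $T_j$ is an increasing bijection of $[0,1]$ with difference quotients in $[C_0^{-1},C_0]$. Also $p$ is bounded above and away from zero. Constants below may depend on $\varepsilon$ and $C_0$.

*(a)* The unit cube contains at least $M/C$ disjoint cubes of side $C_0(q+1)/m$. Since $n/M=o(\log M)$, each contains no $U_t$ with probability at least $e^{-Cn/M}\ge M^{-1/2}$, for large $n$. These events are pairwise negatively correlated. By Chebyshev's inequality, one of the cubes is empty with probability tending to one.

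Its image under $T$ contains the support of a tensor-product B-spline. This nonnegative, nonzero element of $V$ vanishes at every $\hat U_t$, so (2) has no solution.

*(b)* Put $b=n^{-1/(2d)}$. The hypothesis says that $mb/\log n\to\infty$.

For a large enough fixed $H$, some $U_t$ lies in $[0,Hb^2]^d$ with probability at least $1-\varepsilon$. Let $w^0$ be the corresponding $\hat U_t$, with angular coordinates $\theta^0$.

Call a transformed observation *near* if its angular coordinates satisfy $\max_j|\theta_j-\theta_j^0|\le b$. Since $\chi(\theta)\asymp\theta^2$, near observations come from points $U_t\in[0,Cb^2]^d$. The expected number of such points is bounded. So, for some fixed $N$, there are at most $N$ near observations with probability at least $1-\varepsilon$. We work on the intersection of these events, and assume that the ESE exists.

Let $l=\lceil2/b\rceil$ and $k=\lfloor m/(2l)\rfloor$. Then $k\asymp mb$, and $\log n+\log m=o(k)$. Consider the power of the Fejér kernel

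$$
\Phi(t)=\Big\{\frac{\sin(\pi lt/2)}{l\sin(\pi t/2)}\Big\}^{2k}.
$$

It is a cosine polynomial of degree at most $m/2$. It satisfies $0\le\Phi\le\Phi(0)=1$, and $\Phi(t)\le4^{-k}$ when $\operatorname{dist}(t,2\mathbb Z)\ge b$. Define

$$
h(w)=\prod_j\{\Phi(\theta_j-\theta_j^0)+\Phi(\theta_j+\theta_j^0)\},\qquad\Pi(w)=\prod_{t:\ \hat U_t\text{ near}}|w-\hat U_t|^2.
$$

For large $n$, both $h$ and $h\Pi$ belong to $V$. We have $0\le h\le2^d$ and $h(w^0)\ge1$. At every observation that is not near, $h\le2^d4^{-k}$. By (2),

$$
\int h\hat c\ge\frac1n,\qquad\int h\Pi\hat c\le C_14^{-k}
$$

for a constant $C_1$.

Put $\varrho=(2C_1n4^{-k})^{1/(2N)}$, which is less than one for large $n$. Outside the balls of radius $\varrho$ around the near observations, $\Pi\ge\varrho^{2N}$. That region therefore contributes at most $1/(2n)$ to $\int h\hat c$. The balls contribute at least $1/(2n)$, and hence

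$$
\|\hat c\|_\infty\ge\frac1{Cn\varrho^d}\ge e^{k/C}. \tag{19}
$$

Markov's inequality for polynomials gives $\|\partial_j\hat v\|_\infty\le2m^2\|\hat v\|_\infty$. It has two consequences.

- We have $\hat v\ge\max\hat v-1$ on a cube of side $1/\{C(1+m^2\|\hat v\|_\infty)\}$. Since $\int\hat c=1$, it follows that $\|\hat c\|_\infty\le C(1+m^2\|\hat v\|_\infty)^d$.
- We have $|\hat v|\ge\|\hat v\|_\infty/2$ on a cube of side $1/(Cm^2)$. Hence $\|\hat v\|_1\ge\|\hat v\|_\infty/(Cm^{2d})$.

Together with (19) and $\log m=o(k)$, these give $\|\hat v\|_1\ge e^{k/C}$ for large $n$. Finally, $\psi(x)\ge|x|-1$ and the bounds on $p$ imply

$$
D(f\|\hat f)=\int p\,\psi(\hat v-\log p)\ge C^{-1}\|\hat v\|_1-C.
$$

This eventually exceeds $n^A$, because $k/\log n\to\infty$. Since $\varepsilon$ was arbitrary, the proof is complete. ∎
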